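\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\title{All-or-Nothing State Secrecy for Integrator Plants Hidden Among Poisson Decoys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor with no acknowledgment channel can try to hide its measurements among random decoy packets, which the legitimate estimator removes using a pre-arranged seed.
Such codes have been analyzed against eavesdroppers that follow prescribed packet selection rules.
We determine what the optimal eavesdropper achieves when the decoys are Poisson and independent of the plant, and each measurement is intercepted independently with a fixed probability in $(0,1)$.
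The plant is linear and Gaussian with nondegenerate process noise. It is either an observable integrator model, or has spectral radius one and a measurement of the full state.
We prove that there is a critical decoy density.
Below it, the eavesdropper's mean square error is bounded for all time.
Above it, the error is asymptotically that of open-loop prediction.
The critical density is infinite exactly when the plant has at most two marginal modes and these are semisimple.
Hence no density of decoys hides a planar random walk, while a finite density hides a walk in three dimensions or a double integrator.
The same threshold governs track loss for the optimal Bayesian tracker in uniform clutter.
The proof adapts ideas from the theory of directed polymers.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{W}{ireless} transmission of sensor data exposes the state of a physical process to any nearby receiver.
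Control-theoretic secrecy schemes aim to keep the error of a legitimate estimator bounded while that of an eavesdropper diverges.
Withholding packets achieves this for unstable plants when the eavesdropper has the worse channel \cite{Tsiamis17}.
Stronger guarantees are available from acknowledgments \cite{Tsiamis20,Leong19}, but an adversary can jam them.

Kennedy, Ford, Quevedo and Dressler \cite{Kennedy22} proposed to use disguise instead.
Following a secret schedule, their sensor sends either the state or a masked packet with the same marginal distribution.
Related codes appear in \cite{Crimson22}. The principle goes back to chaffing and winnowing \cite{Rivest98}, and is also used at the physical layer \cite{Han26}.
The eavesdroppers in \cite{Kennedy22} accept every packet, classify packets with fixed error probabilities, or classify them perfectly.
An eavesdropper that understands the code is left there as an open problem.
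Such an adversary need not classify packets one at a time.
It can search the whole record for a sequence of packets that is consistent with the dynamics.

We ask how many independent decoys are needed to defeat that search.
To let the number vary, we take it to be Poisson, and we omit the innovation that \cite{Kennedy22} carries under the mask.
We study marginally stable plants, which include the microgrid of \cite{Kennedy22} and the usual kinematic models of vehicles.
Codes that transform the measurement itself, such as mirroring \cite{Agarwal18}, are outside our scope.

The eavesdropper then faces the classical problem of tracking one target in clutter \cite{Singer74,BarShalom75}.
The optimal filter has long been known, but to our knowledge it has not been determined when its error stays bounded.
Phase transitions for path inference are studied in \cite{Yuille00,Offer18,Kim25}, and detection of a hidden path in \cite{AriasCastro08}.
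The closest formulation is the planted directed polymer of Kim and Lamacraft \cite{Kim25}.
They find a transition on a tree, and give numerical and analytical arguments that there is none for a walk in one dimension.

The rigorous theory of directed polymers concerns, in our language, the filter run on a record containing \emph{no} genuine packets.
For lattice random walks, its normalized partition function can have a positive limit in dimension at least three \cite{Bolthausen89}, and the polymer is then diffusive \cite{CometsYoshida06}.
In dimensions one and two it tends to zero \cite{CarmonaHu02,CSY03}, and does so exponentially \cite{CometsVargas06,Lacoin10}.
Junk and Lacoin \cite{JunkLacoin24,JunkLacoin25} proved that the thresholds for decay and for exponential decay coincide.

We borrow their strategy of first proving localization and then exploiting rare favorable stretches.
We also borrow the amplification of overlaps from Carmona and Hu \cite{CarmonaHu06}, and the expansion along a planted path from Birkner \cite{Birkner04}.
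Those results do not bound the error of a filter.
Nor do they cover a plant whose state is only partly measured, where two trajectories can share a packet and yet be far apart.
Our proofs work directly under the true law of the record and use no theorem about polymers.

\emph{Summary of contributions:} For the plants of Assumption~\ref{ass:plant} and an interception probability in $(0,1)$, we prove the following.
\begin{enumerate}
\item At a single critical density of uniform Poisson decoys, the optimal error changes from bounded to asymptotically open-loop. The critical density itself is the only value that we leave undecided.
\item The same density governs whether the presence of genuine packets can be detected with certainty.
\item We classify the plants for which this density is infinite, and bound it for the others.
\item For decoys with the marginal distribution of the measurement, we obtain a sharp condition on their number for perfect secrecy, provided that this distribution spreads in every direction.
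\end{enumerate}

Section~\ref{sec:problem} gives the model and Section~\ref{sec:legit} treats the legitimate estimator.
Section~\ref{sec:eve} establishes the threshold, and Section~\ref{sec:design} locates it.
Applications and conclusions follow in Sections~\ref{sec:app} and~\ref{sec:conc}.

\section{REMOTE STATE ESTIMATION AMONG DECOYS}
\label{sec:problem}

We write $[k]=\{1,\dots,k\}$ and $|x|_M^2=x\T Mx$.
The symbols $c$ and $\bar c$ denote positive constants that may change from line to line.
They may depend on the model parameters, but not on time.

\subsection{System Dynamics}
The plant has state $x_k\in\mathbb{R}^n$ and measurement $y_k\in\mathbb{R}^d$, with
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k .
\label{eq:plant}
\end{equation}
The variables $x_0$, $w_k$ and $v_k$ are independent zero-mean Gaussians with covariances $\Sigma_0\succeq0$, $Q$ and $R\succeq0$.

\begin{assumption}
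\label{ass:plant}
The matrices $Q$ and $CQC\T+R$ are positive definite, and one of the following holds.
\begin{enumerate}
\item[(F)] The spectral radius of $A$ is one and $\operatorname{rank}C=n$.
\item[(K)] Every eigenvalue of $A$ equals one, $(A,C)$ is observable, and $\operatorname{rank}C<n$.
\end{enumerate}
\end{assumption}

Case (F) contains every marginally stable plant of \cite{Kennedy22}, where $C=I$ and $R=0$.
Case (K) contains the constant velocity and constant acceleration models with position measurements.
Put
\[
Q_t=\sum_{j=0}^{t-1}A^jQ(A^j)\T,\qquad \Sigma_k=A^k\Sigma_0(A^k)\T+Q_k .
\]
The open-loop error $\tr\Sigma_k$ tends to infinity and is $O(k^{2n})$.

\subsection{Encoding and Channel Model}
At each time $k\ge1$ the sensor sends $y_k$ with probability $\mu_d$, together with a Poisson collection of decoys in $\mathbb{R}^d$.
The schedule and the decoys are pre-arranged with the legitimate estimator, and we model them as truly random.
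Each packet reaches the estimator with probability $\mu>0$ and the eavesdropper with probability $\mu_e$.
There are no acknowledgments.

Let $\theta_k=1$ if the eavesdropper obtains $y_k$, and $\theta_k=0$ otherwise.
We assume throughout that
\[
p=\PP(\theta_k=1)=\mu_e\mu_d\in(0,1).
\]
The eavesdropper observes the unordered \emph{scan}
\[
Z_k=\begin{cases}D_k\cup\{y_k\},&\theta_k=1,\\ D_k,&\theta_k=0,\end{cases}
\]
where $D_k$ is the set of intercepted decoys.
The $\theta_k$, the $D_k$ and the plant are mutually independent.
Until Section~\ref{subsec:lookalike}, each $D_k$ is a Poisson process of constant density $\lambda>0$ on $\mathbb{R}^d$.
That section treats finitely many decoys per step.

\subsection{Minimum Mean Square Error Estimation}
The eavesdropper knows the entire model and has information $\F_k=\sigma(Z_1,\dots,Z_k)$.
Its estimate is $\hat x^e_k=E[x_k|\F_k]$, with conditional error covariance $P^e_k$.
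Let $P_k$ be the corresponding covariance of the legitimate estimator.
We use the criterion of \cite{Tsiamis17,Kennedy22}.

\begin{definition}[Perfect Secrecy]
\label{def:secrecy}
A code is perfectly secret if $\sup_k\tr E[P_k]<\infty$ and $\tr E[P^e_k]\to\infty$.
\end{definition}

\section{LEGITIMATE ESTIMATOR PERFORMANCE}
\label{sec:legit}

A fixed number of genuine packets determines the state up to a polynomial error.
Put $\ell=1$ under (F) and $\ell=n$ under (K).
For a finite set of times $S$, let $y_S$ stack the $y_t$ with $t\in S$.

\begin{lemma}
\label{lem:observe}
For every set $S$ of $\ell$ positive times in $(k-m,k]$ there is a matrix $F$ such that $x_k-Fy_S$ is a zero-mean Gaussian whose covariance has norm at most $\bar c\,m^{\bar c}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:plant}.\end{proof}

After deleting the decoys, the legitimate estimator holds each $y_k$ with probability $\mu\mu_d>0$.
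The time back to its $\ell$th most recent packet, or to time zero if there is none, has an exponential tail.
Lemma~\ref{lem:observe} therefore gives $\sup_k\tr E[P_k]<\infty$.
Perfect secrecy depends only on the eavesdropper.

\section{EAVESDROPPER ESTIMATION PERFORMANCE}
\label{sec:eve}

\subsection{The Threshold}
Let $\PP_\emptyset$ and $E_\emptyset$ refer to a record made of decoys alone.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:plant} hold and $0<p<1$.
There is a $\lambda_c\in(0,\infty]$, which does not depend on $\Sigma_0$, with the following properties.
\begin{enumerate}
\item[(i)] If $\lambda<\lambda_c$, then
\[
\sup_kE|x_k-\hat x^e_k|^q<\infty\quad\text{for every }q\ge1 .
\]
The law of $(Z_k)_{k\ge1}$ is singular with respect to $\PP_\emptyset$.
\item[(ii)] If $\lambda>\lambda_c$, then
\[
\tr E[P^e_k]\,/\tr\Sigma_k\to1 ,
\]
and this remains true if the eavesdropper is also given all future scans.
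The law of $(Z_k)_{k\ge1}$ is absolutely continuous with respect to $\PP_\emptyset$.
\end{enumerate}
\end{theorem}

Definition~\ref{def:secrecy} asks only that the error diverge, however slowly.
Theorem~\ref{thm:main} shows that for $\lambda\neq\lambda_c$ this already forces the largest possible error.
It also shows that, for $\lambda\neq\lambda_c$, an eavesdropper that can become certain that genuine packets are present can track the state.
The rest of this section gives the steps of the proof.

\subsection{The Optimal Eavesdropper}
\label{subsec:filter}
We allow $x_0$ to have an arbitrary law $\alpha$, called the \emph{start}.
Let $f_T$ be the density of $y_T$, with $f_\emptyset=1$.
A \emph{track} up to time $k$ is a set $T\subset[k]$ together with one packet $z_t\in Z_t$ for each $t\in T$.
Its \emph{weight} is
\begin{equation}
(1-p)^{k-|T|}(p/\lambda)^{|T|}f_T(z_T).
\label{eq:weight}
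\end{equation}
Let $W_k$ be the sum of all weights, with $W_0=1$.
The Mecke formula \cite[Ch.~4]{LastPenrose} states that, for a Poisson process $D$ of density $\lambda$ and $g\ge0$,
\[
E\sum_{z\in D}g(z,D)=\lambda\int E\,g(z,D\cup\{z\})\,dz .
\]
Applied to each scan, it shows that $W_k$ is the likelihood ratio of the first $k$ scans against $\PP_\emptyset$.
It also shows that \eqref{eq:weight}, divided by $W_k$, is the posterior probability that the track lists exactly the genuine packets.
Given the track, the plant has its prior law conditioned on $y_T=z_T$.
This is the filter of \cite{Singer74}.

Let $\varphi_t$ and $\pi_t$ be the densities of $y_t$ and $x_t$ given $\F_{t-1}$. Then
\begin{equation}
r_t:=\frac{W_t}{W_{t-1}}=1-p+\frac p\lambda\sum_{z\in Z_t}\varphi_t(z).
\label{eq:ratio}
\end{equation}
We measure the concentration of the two predictions by
\[
a_t=\|\varphi_t\|_2^2,\qquad b_t=\det(4\pi Q)^{1/2}\|\pi_t\|_2^2 .
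\]

We often \emph{restart} the model at a time $s$.
Given $\F_s$, the future follows the same model, with the posterior law of $x_s$ as start.
The total weight of the tracks with a prescribed continuation after $s$ is $W_s$ times the weight of that continuation in the restarted model.

\subsection{Hidden and Exposed Densities}

\begin{lemma}
\label{lem:zeroone}
Each $\lambda$ is of one of two types.
It is \emph{hidden} if, for every start, $\sup_kW_k<\infty$ almost surely and the law of the record is absolutely continuous with respect to $\PP_\emptyset$.
It is \emph{exposed} if, for every start, $W_k\to\infty$ almost surely and that law is singular.
Every density larger than a hidden one is hidden.
\end{lemma}
\begin{proof}See Appendix~\ref{app:zeroone}.\end{proof}

We define $\lambda_c$ as the supremum of the exposed densities.

\begin{lemma}
\label{lem:hidden}
If $\lambda$ is hidden and $x_0\sim\mathcal N(0,\Sigma_0)$, then $E|E[x_k|\F_\infty]|^2=o(\tr\Sigma_k)$.
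\end{lemma}
\begin{proof}See Appendix~\ref{app:hidden}.\end{proof}

\subsection{From Detection to Tracking}
At an exposed density, evidence might conceivably accumulate very slowly while the posterior keeps spreading.
The central step excludes this.

\begin{lemma}
\label{lem:localize}
If $\lambda<\lambda_c$, there is a $\delta>0$ such that, for every start, almost surely $b_t>\delta$ for infinitely many $t$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:localize}.\end{proof}

The proof compares two estimates.
First, $W_t$ is unlikely to grow by a large fixed factor unless $\sum_tb_t$ grows by a fixed amount.
Second, while $b_t$ is small, the next $N$ scans carry at least $e^{cN}b_t$ units of evidence, for large $N$.
Each scan lies in only $N$ such windows, so the two estimates are incompatible if $b_t$ stays small.

Lemma~\ref{lem:localize} gives no control on the time between the moments of concentration.
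However, losing the state for $t$ steps costs only $O(\log t)$ in log-likelihood, because the plant spreads polynomially.
Rare runs of successes more than repay this cost, which leads to the following bound.

\begin{lemma}
\label{lem:tail}
Let $\lambda<\lambda_c$ and $x_0\sim\mathcal N(0,\Sigma_0)$.
Let $x'_k$ be a conditionally independent copy of $x_k$ given $\F_k$.
There is a constant $B$ such that, for all integers $k\ge0$ and $m\ge1$,
\[
\PP(|x_k-x'_k|>m^B)\le\bar c\,e^{-cm}.
\]
\end{lemma}
\begin{proof}See Appendices~\ref{app:growth} and~\ref{app:tail}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:zeroone} and~\ref{lem:hidden} give (ii).
Jensen's inequality gives $E|x_k-\hat x^e_k|^q\le E|x_k-x'_k|^q$, so Lemmas~\ref{lem:zeroone} and~\ref{lem:tail} give (i).
Positivity of $\lambda_c$ is shown in Appendix~\ref{app:location}.
\end{proof}

\section{DECOY DESIGN FOR SECRECY}
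\label{sec:design}

\subsection{Location of the Threshold}
Define
\[
u(t)=\det\bigl(4\pi(CQ_tC\T+R)\bigr)^{-1/2},\qquad U=\sum_{t\ge1}u(t).
\]

\begin{lemma}
\label{lem:U}
$U=\infty$ if and only if $A$ has at most two eigenvalues on the unit circle, counted with multiplicity, and they are semisimple.
In particular, $U<\infty$ under (K).
\end{lemma}
\begin{proof}See Appendix~\ref{app:plant}.\end{proof}

\begin{theorem}
\label{thm:location}
Under the hypotheses of Theorem~\ref{thm:main}, $0<\lambda_c\le p^2U$, and $\lambda_c=\infty$ if and only if $U=\infty$.
If $C=I$ and $R=0$, then also
\[
\lambda_c\ge p(1-p)^{\frac{1-p}{p}}\prod_{t\ge1}\det(2\pi eQ_t)^{-p(1-p)^{t-1}/2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:location}.\end{proof}

\subsection{Decoys with the Distribution of the Measurement}
\label{subsec:lookalike}
We now adopt the design rule of \cite{Kennedy22}, under which a decoy has the same distribution as a genuine packet.
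Let $Y_k=C\Sigma_kC\T+R$.
Let $D_k$ consist of a Poisson number, with mean $M_k$, of independent $\mathcal N(0,Y_k)$ packets.
The sensor then sends $M_k/\mu_e$ decoys on average, and the peak density of intercepted decoys is
\[
\lambda_k=M_k\det(2\pi Y_k)^{-1/2}.
\]

\begin{corollary}
\label{cor:lookalike}
Let Assumption~\ref{ass:plant} hold and $0<p<1$.
\begin{enumerate}
\item[(i)] If $\limsup_k\lambda_k<\lambda_c$, then $\sup_k\tr E[P_k^e]<\infty$.
\item[(ii)] Suppose that $Y_k^{-1}\to0$. If $\liminf_k\lambda_k>\lambda_c$, or if $\lambda_k\to\infty$, then the code is perfectly secret.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:lookalike}.\end{proof}

\section{APPLICATION TO POWER SYSTEMS AND VEHICLES}
\label{sec:app}

The microgrid in \cite{Kennedy22} has two storage levels, modeled by $A=C=I_2$ and $R=0$.
Here $\lambda_c=\infty$, and $\det(Y_k)^{1/2}$ grows linearly.
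By Corollary~\ref{cor:lookalike}, an eavesdropper with any $\mu_e>0$ has bounded error whenever $M_k=O(k)$, while $M_k/k\to\infty$ gives perfect secrecy.
The error bound depends on the decoy density and may be large.

A third storage level changes the answer.
For $A=C=I_3$, $R=0$ and $p=1/2$, Theorem~\ref{thm:location} gives
\[
0.0016\le\lambda_c\sqrt{\det Q}\le0.0147 .
\]
If $M_k\sim\gamma k^{3/2}$, perfect secrecy sets in at a critical $\gamma$ between $0.026$ and $0.231$.

A constant velocity model has a Jordan block at one, so $0<\lambda_c<\infty$ in any number of spatial dimensions.
If $p$ is read as a detection probability and $\lambda$ as a clutter density, Theorem~\ref{thm:main} is a sharp track loss theorem.
Below $\lambda_c$ the optimal tracker has bounded error forever.
Above $\lambda_c$ no tracker asymptotically improves on dead reckoning.

\section{CONCLUSIONS}
\label{sec:conc}

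For the plants of Assumption~\ref{ass:plant}, uniform Poisson decoys of noncritical density either leave the optimal eavesdropper with bounded error or reduce it to open-loop performance.
The unit-circle Jordan structure decides whether the second outcome is possible at all.

We have not determined the behavior at $\lambda_c$, and we have no closed form for $\lambda_c$ when it is finite.
Unstable plants, and partial measurements of plants other than integrators, also remain open.

\appendix

\subsection{Properties of the Plant}
\label{app:plant}

\begin{proof}[Proof of Lemma~\ref{lem:observe}]
Under (F), with $S=\{t\}$, take $F=A^{k-t}C^+$ for a left inverse $C^+$ of $C$.
The claim follows since $\|A^j\|$ grows polynomially.

Under (K), $A^j$ is a polynomial in $j\in\mathbb Z$ of degree less than $n$.
For $t\in S$,
\[
y_t=CA^{t-k}x_k+v_t-\sum_{i=t}^{k-1}CA^{t-1-i}w_i ,
\]
and the noise terms have covariance polynomial in $m$.
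Lagrange interpolation at the $n$ integer nodes $t-k$ expresses $CA^jx_k$, for $0\le j<n$, through the $CA^{t-k}x_k$.
The coefficients are at most $(m+n)^{n-1}$ in magnitude.
A left inverse of the observability matrix then recovers $x_k$.
Let $F$ be this linear map.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
All eigenvalues of $CQ_tC\T+R$ are bounded away from zero.
Suppose that $A$ has a nontrivial Jordan block on the unit circle, as it must under (K).
Observability gives, for large $t$,
\[
\tr CQ_tC\T\ge c\sum_{j\le t-n}\|A^j\|^2\ge ct^3 .
\]
Hence $u(t)\le\bar ct^{-3/2}$ and $U<\infty$.

Otherwise (F) holds.
Let $\Pi$ be the spectral projector for the unit circle, $n_0$ its rank, and $\Pi_0$ the orthogonal projector on its range.
The nonzero singular values of $A^j\Pi$ are bounded above and below, and $A^j(I-\Pi)$ decays geometrically.
Thus $ct\Pi_0\preceq Q_t\preceq\bar c(t\Pi_0+I)$.
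As $C$ is injective, $u(t)$ has order $t^{-n_0/2}$, which is summable exactly when $n_0\ge3$.
\end{proof}

\subsection{Moments of the Likelihood Ratio}
\label{app:moments}

In this appendix and in Appendix~\ref{app:localize}, all constants are uniform in the start $\alpha$.
Put $\kappa=p^2/\lambda$.

Let $O_T$ stack the matrices $CA^{t-1}$ for $t\in T$.
Given $x_0$, the vector $y_T$ is Gaussian with mean $O_TAx_0$ and a nonsingular covariance $\Gamma_T$.
Since $\Gamma_T\succeq O_TQO_T\T$,
\begin{equation}
O_T\T\Gamma_T^{-1}O_T\preceq Q^{-1}.
\label{eq:fisher}
\end{equation}
Put $\omega(T)=\det(4\pi\Gamma_T)^{-1/2}$ and $\omega(\emptyset)=1$.
Let $\xi=A(x-x')$, where $x$ and $x'$ are independent with law $\alpha$.
Gaussian integration gives
\begin{equation}
\|f_T\|_2^2=\omega(T)Ee^{-\frac14|O_T\xi|^2_{\Gamma_T^{-1}}},\quad
b_1=Ee^{-\frac14|\xi|^2_{Q^{-1}}}.
\label{eq:norms}
\end{equation}

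The number $\|f_T\|_2^2$ is the density at zero of the difference of two independent copies of $y_T$.
Given both copies up to time $s$, the difference of their outputs at $t>s$ has density at most $u(t-s)$.
Hence, with $\max\emptyset=0$,
\begin{equation}
\|f_{T\cup\{t\}}\|_2^2\le\|f_T\|_2^2\,u(t-\max T),\quad t>\max T .
\label{eq:gap}
\end{equation}
In particular $a_t\le u(1)$.

Let $W_k^T$ be the total weight of the tracks whose genuine packets are exactly those at the times in $T$.
Then $W_k=\sum_TW_k^T$, and $W_k^T=0$ for $k<\max T$.
Averaging over the decoys integrates out every time outside $T$, with total factor $(1-p)+p=1$.
What remains is $f_T(y_T)\prod_{t\in T}(\theta_tp/\lambda)$. Therefore
\begin{equation}
EW_k^T=\kappa^{|T|}\|f_T\|_2^2,\qquad k\ge\max T .
\label{eq:WT}
\end{equation}
The same averaging shows that $(W_k^T)_{k\ge\max T}$ is a martingale in the filtration generated by the plant, the $\theta_t$ and the $D_t$.

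Define
\begin{align*}
V_N&=E_\emptyset(W_N-1)^2,\qquad H_N=E_\emptyset(\sqrt{W_N}-1)^2,\\
G_N&=\sum_{T\subset[N]}\kappa^{|T|}\omega(T).
\end{align*}
Since $V_N=EW_N-1$, equations \eqref{eq:fisher}, \eqref{eq:norms} and \eqref{eq:WT} give
\begin{equation}
V_N=\sum_{\emptyset\ne T\subset[N]}\kappa^{|T|}\|f_T\|_2^2\ge(G_N-1)b_1 .
\label{eq:V}
\end{equation}

\begin{lemma}
\label{lem:window}
For each $N$ there is a $\delta_N>0$ such that, for every start,
\begin{equation}
\kappa E\sum_{t=1}^Na_t\ge\min\Bigl\{\frac{(G_N-1)b_1}5,\ \delta_N\Bigr\}.
\label{eq:amplify}
\end{equation}
Moreover,
\begin{equation}
E\sum_{t\ge1}a_tW_{t-1}^{-1/2}\le\bar c .
\label{eq:budget}
\end{equation}
\end{lemma}

\begin{proof}
Let $X=W_N-1$.
Since $(\sqrt{W_N}+1)^2\le4+2X$, the Cauchy--Schwarz inequality gives
\begin{equation}
V_N^2\le H_N\,(4V_N+2E_\emptyset X^3).
\label{eq:CS}
\end{equation}
Regard $Z_t$ as a counting measure and put $\tilde Z_t=Z_t-\lambda\,dz$.
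Expanding \eqref{eq:weight},
\[
X=\sum_{\emptyset\neq T\subset[N]}(p/\lambda)^{|T|}\int f_T\prod_{t\in T}\tilde Z_t(dz_t).
\]
Under $\PP_\emptyset$ the $\tilde Z_t$ are independent and centered.
Their second and third moment measures are both $\lambda\,dz$ on the diagonal.
Thus $E_\emptyset X^3$ is a fixed linear combination of integrals $\int f_{T_1}f_{T_2}f_{T_3}$, in which the $T_i$ are nonempty and each time in their union lies in at least two of them.

Let $z$ collect the variables common to all three factors.
For fixed $z$, Cauchy--Schwarz bounds the integral over the other variables by $\prod_i\|f_{T_i}(\cdot,z)\|_2$.
The marginal density of $z$ is bounded, so $\|f_{T_3}(\cdot,z)\|_2^2\le\bar c_N\|f_{T_3}\|_\infty$.
Applying Cauchy--Schwarz in $z$ to the other two factors and using \eqref{eq:V},
\[
E_\emptyset X^3\le\bar c_NV_N\max_{\emptyset\ne T\subset[N]}\|f_T\|_\infty^{1/2}.
\]
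Each $f_T$ is a mixture of translates of one Gaussian, so it is bounded and Lipschitz uniformly in $\alpha$.
The maximum is therefore bounded, and it tends to zero with $V_N$, uniformly in $\alpha$.
By \eqref{eq:CS}, $H_N\ge c_NV_N$ always, and $H_N\ge V_N/5$ when $V_N$ is small.
Hence $H_N\ge\min\{V_N/5,\delta_N\}$ for some $\delta_N>0$.

On the other hand, \eqref{eq:ratio} gives $E[r_t|\F_{t-1}]=1+\kappa a_t$.
By Jensen's inequality,
\[
H_N\le-2\log EW_N^{-1/2}\le E\log W_N\le\kappa E\sum_{t\le N}a_t .
\]
Together with \eqref{eq:V}, this proves \eqref{eq:amplify}.

Finally, $1-EW_1^{-1/2}=H_1/2\ge ca_1$.
Restarting at $t-1$ gives
$E[W_t^{-1/2}|\F_{t-1}]\le W_{t-1}^{-1/2}(1-ca_t)$.
Taking expectations and summing proves \eqref{eq:budget}.
\end{proof}

\subsection{The Zero-One Law}
\label{app:zeroone}

\begin{proof}[Proof of Lemma~\ref{lem:zeroone}]
A sequence of likelihood ratios converges almost surely, under the true law, to a limit $W_\infty\in(0,\infty]$.
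Moreover, $\PP(W_\infty=\infty)$ is the mass of the singular part of that law \cite[Sec.~4.3]{Durrett}.

Let $\mathbb Q_x$ be the law of the record given $x_1=x$.
For a density $g$, put $\mathbb Q_g=\int\mathbb Q_x\,g(x)\,dx$.
Fix a positive density $g_0$, and a $\PP_\emptyset$-null set $\mathcal S$ that carries the singular part of $\mathbb Q_{g_0}$.
Every $\mathbb Q_g$ is absolutely continuous with respect to $\mathbb Q_{g_0}$, so its singular mass is $\int\mathbb Q_x(\mathcal S)g(x)\,dx$.

Translating $g$ by a vector $h$ translates scan $t$ by $CA^{t-1}h$, and this map preserves $\PP_\emptyset$.
The singular mass is thus unchanged by translation of $g$.
As $g$ is arbitrary, $\mathbb Q_x(\mathcal S)$ equals a constant $s_0$ for almost every $x$.

For every start, $x_1$ has a density.
Restarting gives $\PP(W_\infty=\infty|\F_k)=s_0$ for all $k$, and L\'evy's zero-one law forces $s_0\in\{0,1\}$.
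The last claim holds because adding independent decoys to both laws preserves absolute continuity.
\end{proof}

\subsection{Error at a Hidden Density}
\label{app:hidden}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
By \eqref{eq:budget}, $\sum_ta_t<\infty$ almost surely.
Let $\psi$ be a function of the plant trajectory with $|\psi|\le1$, and put $\psi_t=E[\psi|\F_t]$.
Bayes' rule gives
\[
\psi_t-\psi_{t-1}=\frac{p}{\lambda r_t}\sum_{z\in Z_t}\varphi_t(z)\bigl(E[\psi|\F_{t-1},y_t=z]-\psi_{t-1}\bigr).
\]
If $Z_t$ consists of decoys alone, the sum has conditional mean zero and variance at most $4\lambda a_t$.
The true conditional law of $Z_t$ has density $r_t\ge1-p$ against this one. Hence
\begin{equation}
E[(\psi_t-\psi_{t-1})^2|\F_{t-1}]\le\frac{4\kappa a_t}{1-p}.
\label{eq:increment}
\end{equation}
Start the martingale $\psi_t$ at time $s$, and stop it at the first $t\geq s$ with $a_{s+1}+\dots+a_{t+1}>\eta$. This gives
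\[
E(\psi_\infty-\psi_s)^2\le\frac{4\kappa\eta}{1-p}+4\,\PP\Bigl(\sum_{t>s}a_t>\eta\Bigr).
\]
As $\eta$ is arbitrary, the left side tends to zero as $s\to\infty$, uniformly in $\psi$.

The coordinates of $\tilde x_k=x_k/(\tr\Sigma_k)^{1/2}$ are Gaussian with variance at most one.
Truncating them shows that
\[
\lim_{s\to\infty}\sup_{k\ge1}E\bigl|E[\tilde x_k|\F_\infty]-E[\tilde x_k|\F_s]\bigr|^2=0 .
\]
For fixed $s\le k$ we have $E[x_k|\F_s]=A^{k-s}E[x_s|\F_s]$.
Also $\tr\Sigma_k\ge c\sum_{j<k}\|A^j\|^2$, and $\|A^j\|$ has the order of a nonnegative power of $j$.
Thus $E[\tilde x_k|\F_s]\to0$ in mean square as $k\to\infty$, which proves the lemma.
\end{proof}

\subsection{Localization of the Posterior}
\label{app:localize}

\begin{proof}[Proof of Lemma~\ref{lem:localize}]
\emph{Step 1: clusters.}
For a constant $L$, call a set of $\ell$ times a \emph{cluster} if its diameter is less than $L$.
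For $T=\{t_1<\dots<t_j\}$ put $u(T)=\prod_iu(t_i-t_{i-1})$, with $t_0=0$.
We choose $L$ so that
\[
\Upsilon=\sum_{T\text{ contains no cluster}}\kappa^{|T|}u(T)<\infty .
\]
Under (F) take $L=1$, so that $\Upsilon=1$.
Under (K), each block of $\ell$ consecutive gaps of such a set includes a gap of at least $L/\ell$.
A block therefore contributes a factor of at most $\ell\kappa^\ell U^{\ell-1}\sum_{t\ge L/\ell}u(t)$.
Since $U<\infty$, this is below $1/2$ for large $L$, and $\Upsilon$ is finite.

Every set that contains a cluster splits, in increasing order, as $T_1\cup S\cup T_2$.
Here $S$ is the last cluster formed by consecutive elements of the set, and $T_2$ contains no cluster.

There are finitely many clusters $S$ with $\min S=1$, and $O_S$ is injective for each of them.
Under (K) this holds because a polynomial of degree less than $n$ with $n$ zeros vanishes identically.
For any fixed $c>0$, the quantity $Ee^{-c|\xi|^2}$ is within constant factors of $\sum_\Delta\PP(Ax_0\in\Delta)^2$, where $\Delta$ runs over the unit lattice cubes.
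So \eqref{eq:norms} gives
\begin{equation}
\|f_S\|_2^2\le\bar c\,b_1 .
\label{eq:cluster}
\end{equation}

\emph{Step 2: growth of $W$ requires concentration of the state.}
We claim that there is a $c_1\ge1$ such that, for every bounded $(\F_t)$-stopping time $\tau$,
\begin{equation}
EW_\tau\le c_1\Bigl(1+E\sum_{s\le\tau}W_{s-1}b_s\Bigr).
\label{eq:stopped}
\end{equation}
By optional stopping, \eqref{eq:WT} and \eqref{eq:gap}, the sets with no cluster contribute at most $\Upsilon$ to $\sum_TEW_\tau^T$.

Now fix $S$ and $T_2$, and put $s=\min S$ and $t=\max(S\cup T_2)$.
Let $\tilde W_k=\sum_{T_1\subset[s-1]}W_k^{T_1\cup S\cup T_2}$.
Optional stopping gives
\[
E\tilde W_\tau=E[\tilde W_t1_{\{\tau\ge t\}}]\le E[\tilde W_t1_{\{\tau\ge s\}}].
\]
The event $\{\tau\ge s\}$ lies in $\F_{s-1}$.
Restart at $s-1$ and apply \eqref{eq:WT}, \eqref{eq:gap} and \eqref{eq:cluster} to get
\[
E[\tilde W_t|\F_{s-1}]\le\bar c\,W_{s-1}b_s\,\kappa^{|T_2|}u(T_2-\max S).
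\]
Summing over $T_2$ and $S$ proves \eqref{eq:stopped}.

\emph{Step 3: $G_N$ grows exponentially.}
Choose an exposed $\lambda'>\lambda$ and put $\kappa'=p^2/\lambda'<\kappa$.
Apply \eqref{eq:WT} and Fatou's lemma at density $\lambda'$ with $x_0=0$.
They give $\sum_T(\kappa')^{|T|}\omega(T)=\infty$.

Call $T$ \emph{closed} if its last $\ell$ elements form a cluster.
Let $s_j\in[0,\infty]$ be the sum of $\omega(T)$ over closed sets of size $j$.
By Step 1 and \eqref{eq:gap}, the divergent sum is at most $\Upsilon(1+\sum_j(\kappa')^js_j)$.
Consequently $\sup_j\kappa^js_j=\infty$.

Let $T$ be closed, with $t=\max T$.
By Lemma~\ref{lem:observe}, the covariance $P$ of $x_t$ given $y_T$ is bounded uniformly in $T$.
For any $T'$, the covariance of $y_{t+T'}$ given $y_T$ is $\Gamma_{T'}+O_{T'}APA\T O_{T'}\T$.
By \eqref{eq:fisher}, its determinant is at most $\bar c\det\Gamma_{T'}$.
Thus, for a constant $c_2\in(0,1]$,
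\[
\omega(T\cup(t+T'))\ge c_2\,\omega(T)\,\omega(T').
\]
Choose $j$ and $N_0$ so that the closed $j$-element subsets of $[N_0]$ satisfy $c_2\kappa^j\sum\omega(T)\ge2$.
Concatenations of $i$ such sets are closed, and different sequences give different sets.
Hence $G_{iN_0}\ge2^i$.

\emph{Step 4: conclusion.}
Put $\Theta=4c_1$ and let $\tau^*$ be the first $t$ with $W_t\ge\Theta$.
It is finite because $\lambda$ is exposed.
Let $\tau$ be the least of $\tau^*$, a fixed $k$, and the first $t\ge0$ with $b_1+\dots+b_{t+1}>1/\Theta$.
Then \eqref{eq:stopped} gives $EW_\tau\le\Theta/2$.
Markov's inequality and $k\to\infty$ yield
\begin{equation}
\PP\Bigl(\sum_{t\le\tau^*}b_t>1/\Theta\Bigr)\ge\frac12 .
\label{eq:half}
\end{equation}
Also $E\sum_{t\le\tau^*}a_t\le\bar c$, by \eqref{eq:budget}.

Fix $N$ and put $\delta=5\delta_N/G_N$.
Apply \eqref{eq:amplify} to the model restarted at $t-1$, on the $\F_{t-1}$-event $\{t\le\tau^*,\ b_t\le\delta\}$.
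Summing over $t$,
\begin{align*}
\frac{G_N-1}5E\sum_{t\le\tau^*}b_t1_{\{b_t\le\delta\}}
&\le\kappa E\sum_{t\le\tau^*}\sum_{i=0}^{N-1}a_{t+i}\\
&\le\kappa N\bigl(\bar c+Nu(1)\bigr).
\end{align*}
By Step 3 we can choose $N$ so that the expectation on the left is at most $1/(4\Theta)$.
The sum inside it then exceeds $1/\Theta$ with probability at most $1/4$.
Comparing with \eqref{eq:half}, some $b_t$ exceeds $\delta$ with probability at least $1/4$.

This holds for every start, so
$\PP(b_t>\delta\text{ for some }t>s\,|\F_s)\ge1/4$ for every $s$.
L\'evy's zero-one law completes the proof.
\end{proof}

\subsection{Exponential Growth Along the True Trajectory}
\label{app:growth}

For $s<t$, let $\Lambda_{s,t}(x,z)$ be the joint density of $x_t$ at $z$ and of the scans $Z_{s+1},\dots,Z_{t-1}$, given $x_s=x$.
The reference measure is Lebesgue measure times $\PP_\emptyset$.
Explicitly, $\Lambda_{s,t}$ is the sum of the weights \eqref{eq:weight} over these scans, with $f_T$ replaced by the density of $(y_T,x_t)$ given $x_s=x$.
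Note that
\begin{equation}
W_{t-1}\pi_t(z)=\int\Lambda_{0,t}(x,z)\,\alpha(dx).
\label{eq:Lambda}
\end{equation}

For $s<r<t$, keeping only the tracks that skip scan $r$ gives
\[
\Lambda_{s,t}(x,z)\ge(1-p)\int\Lambda_{s,r}(x,y)\Lambda_{r,t}(y,z)\,dy .
\]
The integrand is a sum of positive functions $g(y)$ with quadratic logarithm.
For each of them, the Hessian of $-\log g$ is at most
\[
\Xi=Q^{-1}+A\T Q^{-1}A .
\]
The first term arises because $x_r$ has conditional covariance at least $Q$ given the past. The second arises as in \eqref{eq:fisher}.
Hence, for any $y_0$ and $h$,
\[
g(y_0+h)+g(y_0-h)\ge2g(y_0)e^{-|h|_\Xi^2/2}.
\]
Integrating over $h$, with $c_0=(1-p)\det(\Xi/2\pi)^{-1/2}$,
\begin{equation}
\Lambda_{s,t}(x,z)\ge c_0\Lambda_{s,r}(x,y_0)\Lambda_{r,t}(y_0,z).
\label{eq:paste}
\end{equation}

Along the true trajectory, put $K_{s,t}=c_0\Lambda_{s,t}(x_s,x_t)$ and $K_{t,t}=1$.
Since $c_0\pi_t\le1-p\le r_t$, equations \eqref{eq:Lambda} and \eqref{eq:paste} give
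\begin{align}
K_{s,t}&\ge K_{s,r}K_{r,t},&&s\le r\le t,\label{eq:super}\\
W_t&\ge c_0W_{r-1}\pi_r(x_r)K_{r,t},&&1\le r\le t.\label{eq:WK}
\end{align}
The variables $\zeta_j=(w_{j-1},Z_j-Cx_j)$ are independent and identically distributed, because the law of the decoys is translation invariant.
By linearity of \eqref{eq:plant}, $K_{s,t}$ is a function of $\zeta_{s+1},\dots,\zeta_t$, and this function depends only on $t-s$.

\begin{lemma}
\label{lem:growth}
If $\lambda<\lambda_c$, there is a $c_3>0$ such that $\PP(K_{0,t}\le e^{c_3t})\le\bar c\,e^{-ct}$ for all $t$.
\end{lemma}

\begin{proof}
We may take $x_0=0$.

\emph{Losses are logarithmic.}
As $\Lambda_{0,t}$ is a density,
\[
\PP(K_{0,t}\le\eta,\ |x_t|\le\varrho)\le\bar c\,\eta\varrho^n .
\]
Also $\PP(|x_t|>\varrho)\le\bar c\,t^{2n}\varrho^{-2}$.
Choosing $\varrho=\eta^{-1/(n+2)}$ gives, for $t\ge1$,
\begin{equation}
\PP(K_{0,t}\le\eta)\le\bar c\,t^{2n}\eta^{2/(n+2)} .
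\label{eq:lowertail}
\end{equation}
Put $\beta=(n+1)(n+2)$.
A union bound shows that there is a random variable $J\ge0$ with an exponential tail such that
\begin{equation}
\log K_{0,t}\ge-\beta\log t-J\quad\text{for all }t\ge1 .
\label{eq:loss}
\end{equation}

\emph{Gains are unbounded.}
By \eqref{eq:Lambda}, $K_{0,t}=c_0W_{t-1}\pi_t(x_t)$.
Fix $v>0$.
By Lemmas~\ref{lem:zeroone} and~\ref{lem:localize}, there is almost surely a first $t$ with $W_{t-1}\ge v$ and $b_t>\delta$.
Whether a given $t$ is this time is decided by $\F_{t-1}$.
At this time, $\pi_t(x_t)$ is bounded by a constant and has conditional mean $\|\pi_t\|_2^2\ge c\delta$.
It therefore exceeds a constant with probability at least a constant, both independent of $v$.
It follows that
\[
q_0=\PP(\sup_tK_{0,t}=\infty)>0 .
\]

\emph{Gains outweigh losses.}
Choose $v$ with $\log v\ge\beta\log(2/q_0)+1$.
Then choose $N$ with $\PP(\max_{t\le N}K_{0,t}\ge v)\ge q_0/2$.
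A \emph{trial} begun at time $s$ succeeds at the first $t\le s+N$ with $K_{s,t}\ge v$. If there is no such $t$, it fails at time $s+N$.
Each trial begins when the previous one ends, so the trials are independent and identically distributed.

Group the trials in rounds of $j$, and let $\tau$ be the end of the first round in which all succeed.
Then $\tau$ is a stopping time for $(\zeta_t)$, it has an exponential tail, and $E\tau\le Nj(2/q_0)^j$.
Apply \eqref{eq:loss} up to the beginning of that round and \eqref{eq:super} afterwards.
The variable $X=\min\{\log K_{0,\tau},\,j\log v\}$ then satisfies
\[
X\ge j\log v-\beta\log\tau-J .
\]
Thus $X$ has an exponential lower tail, and by Jensen's inequality
\[
EX\ge j-\beta\log(Nj)-EJ .
\]
Fix $j$ so that this is positive.

Repeating the construction gives independent copies $(\tau_i,X_i)$ of $(\tau,X)$.
By Chernoff bounds, the following hold outside an event of probability $\bar c\,e^{-ct}$.
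At least $i_t=\lfloor t/(2E\tau)\rfloor$ repetitions end by time $t$, and $X_1+\dots+X_i\ge iEX/2$ for every $i\ge i_t$.
If $s$ is the end of the last completed repetition, then $\log K_{0,s}\ge2c_3t$ for a constant $c_3>0$ and all large $t$.
By \eqref{eq:lowertail} and a union bound over $s\le t$, we also have $\log K_{s,t}>-c_3t$ outside an event of probability $\bar c\,e^{-ct}$.
Now apply \eqref{eq:super}.
\end{proof}

\subsection{Error Below the Threshold}
\label{app:tail}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Put $\epsilon_k(m)=\PP(|x_k-x'_k|>m^B)$, with $B$ a large constant.
If $m>k$, Gaussian tails give $\epsilon_k(m)\le\bar c\,e^{-m}$.
For $m\le k$ we show that
\begin{equation}
\epsilon_k(m)\le\epsilon_{k-m}(2m)+\bar c\,e^{-cm}.
\label{eq:recursion}
\end{equation}
Iterating \eqref{eq:recursion} until the window exceeds the remaining time proves the lemma.

Extend $x'_k$ to a conditionally independent copy $(x',y',\theta')$ of the whole history given $\F_k$.
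Call $t$ \emph{shared} if $\theta_t=\theta'_t=1$ and $y_t=y'_t$.
If $(k-m,k]$ contains a set $S$ of $\ell$ shared times, then
\[
x_k-x'_k=(x_k-Fy_S)-(x'_k-Fy'_S).
\]
For each fixed $S$, both terms have the Gaussian law of Lemma~\ref{lem:observe}.
There are at most $m^\ell$ sets $S$.
For $B$ large, this case contributes at most $\bar c\,e^{-m}$ to $\epsilon_k(m)$.

Restart the model at $s=k-m$.
Given the true history, the probability that the shared times in the window form the set $T$ is $W_m^T/W_m$, computed in the restarted model.
By \eqref{eq:WT} and \eqref{eq:gap}, $E\sum_{|T|<\ell}W_m^T\le\bar c\,m^\ell$.
So the probability of fewer than $\ell$ shared times is at most
\[
\PP\bigl(W_k/W_s\le e^{c_3m/4}\bigr)+\bar c\,m^\ell e^{-c_3m/4}.
\]

By \eqref{eq:WK}, $W_k/W_s\ge c_0\pi_{s+1}(x_{s+1})K_{s+1,k}$.
In view of Lemma~\ref{lem:growth}, it remains to bound the probability that $\pi_{s+1}(x_{s+1})\le e^{-c_3m/2}$.

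Let $x''_s$ be a conditionally independent copy of $x_s$ given $\F_s$.
Let $\mathcal B$ be the ball with center $Ax''_s$ and radius $\|A\|(2m)^B+m$.
Then $\PP(x_{s+1}\notin\mathcal B)\le\epsilon_s(2m)+\bar c\,e^{-m}$.
Given $\F_s$ and $x''_s$, the state $x_{s+1}$ has density $\pi_{s+1}$, so
\begin{multline*}
\PP\bigl(x_{s+1}\in\mathcal B,\ \pi_{s+1}(x_{s+1})\le e^{-c_3m/2}\bigr)\\
\le e^{-c_3m/2}\operatorname{vol}\mathcal B .
\end{multline*}
The volume is polynomial in $m$, and \eqref{eq:recursion} follows.
\end{proof}

\subsection{Bounds on the Critical Density}
\label{app:location}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
By Lemma~\ref{lem:zeroone} we may take $x_0=0$.
If $\kappa U<1$, then \eqref{eq:WT} and \eqref{eq:gap} give $EW_k\le1/(1-\kappa U)$.
By Fatou's lemma $\lambda$ is hidden, so $\lambda_c\le p^2U$.

Suppose that $U=\infty$.
Let $\mathcal B_t$ be the ellipsoid $y\T(CQ_tC\T+R)^{-1}y\le4d$.
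Its volume is $\bar c/u(t)$, and $\PP(y_t\notin\mathcal B_t)\le1/4$.
The event $\mathcal E_t=\{\int_{\mathcal B_t}\varphi_t\ge1/2\}$ thus has probability at least $1/2$.
On $\mathcal E_t$, Cauchy--Schwarz gives $a_t\ge cu(t)$.
The averages $\sum_{t\le k}u(t)1_{\mathcal E_t}/\sum_{t\le k}u(t)$ lie in $[0,1]$ and have mean at least $1/2$, so they cannot tend to zero almost surely.
Hence $\sum_ta_t=\infty$ with positive probability.
By \eqref{eq:budget}, no $\lambda$ is hidden.

For the lower bounds, let $t_1<t_2<\cdots$ be the times with $\theta_t=1$, and put $t_0=0$.
The true track alone gives
\[
W_{t_j}\ge\prod_{i\le j}(1-p)^{t_i-t_{i-1}-1}\frac p\lambda\,f(y_{t_i}|y_{t_1},\dots,y_{t_{i-1}}),
\]
where $f$ denotes the conditional Gaussian density.
The normalized innovations are independent standard Gaussians.
By Lemma~\ref{lem:observe}, for $i>\ell$ the $i$th innovation covariance is bounded by a polynomial in $t_i-t_{i-\ell}$.
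The law of large numbers gives
\[
\liminf_jj^{-1}\log W_{t_j}\ge\log(1/\lambda)-\bar c ,
\]
with $\bar c$ independent of $\lambda$.
Small densities are therefore exposed.

If $C=I$ and $R=0$, the factors are independent and identically distributed.
Their logarithms have mean
\[
\tfrac{1-p}p\log(1-p)+\log\tfrac p\lambda-\tfrac12E\log\det(2\pi eQ_{t_1}).
\]
The density $\lambda$ is exposed when this is positive, which gives the stated bound.
\end{proof}

\subsection{Finitely Many Decoys}
\label{app:lookalike}

\begin{proof}[Proof of Corollary~\ref{cor:lookalike}]
The decoy density at $z$ is $\lambda_k\exp(-|z|^2_{Y_k^{-1}}/2)$.

For (i), choose $\lambda<\lambda_c$ and $k_0$ with $\lambda_k\le\lambda$ for $k>k_0$.
The eavesdropper can discard the first $k_0$ scans and add its own Poisson points to raise the density to $\lambda$ everywhere.
Theorem~\ref{thm:main}(i) then applies, with $\Sigma_{k_0}$ in place of $\Sigma_0$.

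For (ii), fix a large $N$.
We first choose a density $\lambda$ for which the uniform model with $x_0=0$ has mean square error at least $\frac12\tr Q_N$ at time $N$.
If $\liminf\lambda_k>\lambda_c$, one fixed $\lambda$ between them serves for all large $N$, by Theorem~\ref{thm:main}(ii).
If $\lambda_k\to\infty$, take $\lambda$ large depending on $N$. This works by \eqref{eq:increment}, the bound $a_t\le u(1)$, and truncation.
In both cases there is an $\eta>0$, independent of $N$, with $\lambda<e^{-2\eta^2}\liminf\lambda_k$.

In that uniform model,
\[
E|x_N-x'_N|^2\ge\tr Q_N,\quad E|x_N-x'_N|^4\le48(\tr Q_N)^2 .
\]
By the Paley--Zygmund and triangle inequalities, every estimator has squared error at least $\frac18\tr Q_N$ with probability at least $2c_4$, for an absolute constant $c_4>0$.
Choose a ball $\mathcal B$ about zero that contains $y_1,\dots,y_N$ with probability at least $1-c_4$.

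Return to the code of the corollary. Put $s=k-N$ and reveal $x_s$ to the eavesdropper, which makes the first $s$ scans irrelevant.
The event $|x_s|_{\Sigma_s^{-1}}\le\eta$ has a probability $c_5>0$ that depends only on $n$ and $\eta$.
On it, $|CA^jx_s|_{Y_{s+j}^{-1}}\le\eta$, since $Y_{s+j}\succeq CA^j\Sigma_s(CA^j)\T$.
As $Y_k^{-1}\to0$, for large $k$ the decoy density at time $s+j$ is at least $\lambda$ throughout $CA^jx_s+\mathcal B$, for each $j\in[N]$.

An observer of the uniform model can therefore simulate the last $N$ scans.
It deletes the points outside $\mathcal B$, translates scan $j$ by $CA^jx_s$, and adds independent decoys.
The simulation is exact unless some $y_j$ leaves $\mathcal B$. Hence
\[
\liminf_k\tr E[P_k^e]\ge\tfrac18c_4c_5\tr Q_N .
\]
Letting $N\to\infty$ and recalling Section~\ref{sec:legit} proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Tsiamis17} A. Tsiamis, K. Gatsis, and G. J. Pappas, ``State estimation with secrecy against eavesdroppers,'' \emph{IFAC-PapersOnLine}, vol. 50, no. 1, 2017.

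\bibitem{Tsiamis20} A. Tsiamis, K. Gatsis, and G. J. Pappas, ``State-secrecy codes for networked linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 5, 2020.

\bibitem{Leong19} A. S. Leong, D. E. Quevedo, D. Dolz, and S. Dey, ``Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 9, 2019.

\bibitem{Kennedy22} J. M. Kennedy, J. J. Ford, D. E. Quevedo, and F. Dressler, ``Innovation-based remote state estimation secrecy with no acknowledgments,'' arXiv:2212.08234, 2022.

\bibitem{Crimson22} M. Crimson, J. M. Kennedy, and D. E. Quevedo, ``Remote state estimation with privacy against eavesdroppers,'' arXiv:2211.13411, 2022.

\bibitem{Rivest98} R. L. Rivest, ``Chaffing and winnowing: Confidentiality without encryption,'' \emph{CryptoBytes}, vol. 4, no. 1, 1998.

\bibitem{Han26} B. Han, W. Chen, Y. Zhu, R. F. Schaefer, G. Caire, and H. D. Schotten, ``Litter-masked block z-channel: Designing cover distributions against public-design observers,'' arXiv:2609.31767, 2026.

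\bibitem{Agarwal18} G. K. Agarwal, M. Karmoose, S. Diggavi, C. Fragouli, and P. Tabuada, ``Distorting an adversary's view in cyber-physical systems,'' arXiv:1809.04580, 2018.

\bibitem{Singer74} R. A. Singer, R. G. Sea, and K. B. Housewright, ``Derivation and evaluation of improved tracking filters for use in dense multitarget environments,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 4, 1974.

\bibitem{BarShalom75} Y. Bar-Shalom and E. Tse, ``Tracking in a cluttered environment with probabilistic data association,'' \emph{Automatica}, vol. 11, no. 5, 1975.

\bibitem{Yuille00} A. L. Yuille and J. M. Coughlan, ``Fundamental limits of Bayesian inference: Order parameters and phase transitions for road tracking,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 22, no. 2, 2000.

\bibitem{Offer18} C. Offer, ``Phase transition in Bayesian tracking in clutter,'' 2018.

\bibitem{Kim25} S. W. P. Kim and A. Lamacraft, ``Planted directed polymer: Inferring a random walk from noisy images,'' \emph{Phys. Rev. E}, vol. 111, 2025.

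\bibitem{AriasCastro08} E. Arias-Castro, E. J. Cand\`es, H. Helgason, and O. Zeitouni, ``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol. 36, no. 4, 2008.

\bibitem{Bolthausen89} E. Bolthausen, ``A note on the diffusion of directed polymers in a random environment,'' \emph{Comm. Math. Phys.}, vol. 123, 1989.

\bibitem{CometsYoshida06} F. Comets and N. Yoshida, ``Directed polymers in random environment are diffusive at weak disorder,'' \emph{Ann. Probab.}, vol. 34, no. 5, 2006.

\bibitem{CarmonaHu02} P. Carmona and Y. Hu, ``On the partition function of a directed polymer in a Gaussian random environment,'' \emph{Probab. Theory Related Fields}, vol. 124, 2002.

\bibitem{CSY03} F. Comets, T. Shiga, and N. Yoshida, ``Directed polymers in a random environment: Path localization and strong disorder,'' \emph{Bernoulli}, vol. 9, no. 4, 2003.

\bibitem{CometsVargas06} F. Comets and V. Vargas, ``Majorizing multiplicative cascades for directed polymers in random media,'' \emph{ALEA}, vol. 2, 2006.

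\bibitem{Lacoin10} H. Lacoin, ``New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$,'' \emph{Comm. Math. Phys.}, vol. 294, 2010.

\bibitem{JunkLacoin24} S. Junk and H. Lacoin, ``Strong disorder and very strong disorder are equivalent for directed polymers,'' arXiv:2402.02562, 2024.

\bibitem{JunkLacoin25} S. Junk and H. Lacoin, ``Coincidence of critical points for directed polymers for general environments and random walks,'' preprint, 2025.

\bibitem{CarmonaHu06} P. Carmona and Y. Hu, ``Strong disorder implies strong localization for directed polymers in a random environment,'' \emph{ALEA}, vol. 2, 2006.

\bibitem{Birkner04} M. Birkner, ``A condition for weak disorder for directed polymers in random environment,'' \emph{Electron. Commun. Probab.}, vol. 9, 2004.

\bibitem{LastPenrose} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

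\bibitem{Durrett} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
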